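\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\e}{\textnormal e}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\trel}{t_{\rm rel}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Loss of the Spectral Gap for Nonlocal Stochastic Neural Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Amari equation on a ring with logistic gain function, an even analytic convolution kernel with non-vanishing Fourier coefficients, and additive trace-class noise. Let $K$ be the interaction operator and $Q$ the noise covariance. For $Q=|K|^\nu$, $\nu>0$, and every noise strength, we prove that the Markov semigroup has a spectral gap in $L^2$ of its invariant measure if and only if $\nu\le2$. Thus the noise $Q=K^2$, which Kuehn and Riedler derived by perturbing the gain function, is exactly the borderline case. For $\nu>2$ the spectrum of the generator contains the imaginary axis, so that Kramers' law for the spectral gap is false, although the spectra of the Galerkin systems have a gap that is uniform in the truncation order $N$. The $L^2$-relaxation time of the $N$-th Galerkin system is then at least of order $N/(\ln N)^{3/2}$. For the Poisson kernel this is optimal up to the logarithm. The cause is a memory effect: in the stationary state the $k$-th Fourier mode keeps its phase for a time $k^\theta$, for any $\theta<1$, with probability tending to one as $k\to\infty$.
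\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural fields go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}. They describe cortical activity by nonlocal evolution equations; see \cite{Bressloff} for a survey. Noise makes fronts and bumps wander \cite{BW,KE} and causes rare switches between stable states. Kuehn and Riedler \cite{KR} studied such switches for the equation
\begin{equation}
\label{eq:intro}
dU_t=\left[-\alpha U_t+KF(U_t)\right]dt+\epsilon\,dW_t ,
\end{equation}
where $K$ is an integral operator, $F(u)(x)=f(u(x))$ for a gain function $f$, and $W$ is a Wiener process with trace-class covariance $Q$. They obtained a large deviation principle and the convergence of Galerkin approximations on bounded time intervals. They considered two kinds of noise: noise with a Gaussian spatial correlation function, and the noise $Q=K^2$ produced by a white-noise perturbation of $f$. They also asked whether Kramers' law can be lifted from the Galerkin systems to the field, as Berglund and Gentz \cite{BG} had done for parabolic equations, and how the answer depends on the eigenvalues of $Q$.

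Several positive results are now available. Kuehn and T\"olle \cite{KT} found a gradient structure for non-negative $K$, which makes \eqref{eq:intro} reversible when $Q=K$. Brooks and Di Ges\`u \cite{BDG} proved Kramers' law for the $L^2$-spectral gap of a general class of reversible gradient systems in infinite dimensions. Otsetova and T\"olle \cite{OT} proved exponential ergodicity of neural fields with large $\alpha$. For bounded $f$ and non-degenerate additive noise, a theorem of Zimmer \cite{Zimmer} gives exponential convergence in Wasserstein distance for every $\alpha$. For a reversible process such a contraction implies an $L^2$-spectral gap \cite{HSV}. All this suggests that \eqref{eq:intro} always has a spectral gap, which the Galerkin systems approximate and whose small-noise asymptotics remain to be found.

Our main goal is to show that this is false, and to locate the point at which it becomes false. We work on a ring, with the logistic gain function and an even analytic convolution kernel with non-vanishing Fourier coefficients. For the family $Q=|K|^\nu$ and every $\epsilon>0$ we obtain the following picture.
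\begin{itemize}
\item If $0<\nu\le2$, the field and its Galerkin systems relax exponentially in $L^2$, with constants independent of the truncation order $N$.
\item If $\nu>2$, the field has no spectral gap and is not even strongly mixing. The spectra of the Galerkin systems do not reveal this, since they keep a uniform gap. However, their relaxation times are at least $cN/(\ln N)^{3/2}$.
\end{itemize}
For a Gaussian kernel and Gaussian spatial correlations, the gap is lost exactly when the correlation length exceeds $\sqrt2$ times the width of the kernel. The deterministic field may be bistable with a single saddle.

\begin{remark}
The name `Kramers' law' is used both for the asymptotics of a mean transition time and for the asymptotics of a spectral gap. Our results rule out the second version for $\nu>2$. They make no claim about the first.
\end{remark}

The mechanism is as follows. The logistic function has poles, and the high Fourier coefficients of $f(U_t)$ are determined by the distance from the poles of $z\mapsto f(U_t(z))$ to the real axis. During a time span of length $L$, the largest excursion of the noise brings a pole to a distance of order $(\ln L)^{-1/2}$. In a high mode $k$ this one event outweighs the input received at ordinary times by a huge factor. Since the damping rate $\alpha$ does not grow with $k$, its trace survives for a time of order almost $k$. It is visible in the state unless the noise in mode $k$ covers it.

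The connection between complex singularities and intermittent high-frequency behaviour is due to Frisch and Morf \cite{FM}. Our main difficulty is to prove that the contributions of different times do not cancel. For this we combine Gaussian integration by parts with an adjoint equation, in the spirit of Norris \cite{Norris} and Mattingly and Pardoux \cite{MP}. It is known that exponential ergodicity of a non-reversible Markov chain implies neither strong mixing, if it holds in a weak metric \cite{Andrews}, nor an $L^2$-gap, even if it holds in total variation \cite{KM}. We are not aware of such a result for a neural field. The case $\nu\le2$ belongs to the theory of bounded Cameron--Martin perturbations of Ornstein--Uhlenbeck processes \cite{Shigekawa,Hino}, and we regard the existence of a gap there as essentially known. We give a proof because we need the dependence on $N$.

The paper is organized in the following way. Section~\ref{sec:model} contains the hypotheses and examples, and Section~\ref{sec:gap} states the results on the spectral gap. Sections~\ref{sec:poles}--\ref{sec:cancel} provide three tools: a residue calculation, estimates for excursions of the noise, and a bound on the probability of cancellation. In Section~\ref{sec:memory} we determine the size and the memory of the high modes and deduce the loss of the gap. Section~\ref{sec:galerkin} contains the lower bound for the Galerkin systems, and Section~\ref{sec:outlook} lists open problems. The upper bound is proved in the appendix.

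\section{The Amari Model on a Ring}
\label{sec:model}

Let $\T=\R/2\pi\Z$ carry the Lebesgue measure of total mass one, and let $H=L^2(\T;\R)$ with norm $\|\cdot\|$. We write
\[
\hat u(k)=\int_\T u(x)\,\e^{ikx}\,dx
\]
and use the orthonormal basis $v_0=1$, $v_j=\sqrt2\cos jx$, $v_{-j}=\sqrt2\sin jx$ for $j\ge1$. The parameters $\alpha,\epsilon>0$ are arbitrary and fixed. Our standing assumptions are:
\begin{itemize}
\item[(H1)] $f(u)=(1+\e^{h-u})^{-1}$ for some threshold $h\in\R$.
\item[(H2)] $Kv_j=\kappa_jv_j$ and $Qv_j=\lambda_j^2v_j$, where $\kappa_j=\kappa_{-j}\in\R\setminus\{0\}$, $\lambda_j=\lambda_{-j}>0$, and $|\kappa_j|+\lambda_j\le C\e^{-4r|j|}$ for some $C,r>0$.
\end{itemize}
Other slopes of the sigmoid, in particular $f(u)=(\tanh u+1)/2$, reduce to (H1) by rescaling $U$. By (H2), $K$ is the convolution with an even analytic kernel, and $W_t=\sum_j\lambda_j\beta^j_tv_j$, with independent Brownian motions $\beta^j$, is spatially homogeneous. The negative results require in addition that the noise be smoother than the kernel, but on a comparable scale:
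\begin{itemize}
\item[(H3)] There are $C,c>0$ and $\gamma\in(0,1]$ such that $\lambda_j\le C\e^{-c|j|}|\kappa_j|$ and $|\kappa_j|\le C\lambda_j^\gamma$ for all $j$.
\end{itemize}
Below, $c$ and $C$ denote positive constants whose values may vary. They may depend on $\alpha,\epsilon,h,K,Q$, but not on the truncation order, the wave number or the time horizon.

Let $\cA$ be the Banach space of all $u\in H$ with
\[
\|u\|_\cA:=\sum_{j\in\Z}|\hat u(j)|\,\e^{r|j|}<\infty .
\]
Each $u\in\cA$ extends holomorphically to $|\im z|<r$, and $|u|,|u'|,|u''|\le C\|u\|_\cA$ on $|\im z|\le r/2$. The operator $K$ is bounded from $H$ to $\cA$.

For $N\in\N\cup\{\infty\}$ let $\Pi_N$ be the projection onto the closed span $H_N$ of $\{v_j:|j|\le N\}$. The $N$-th Galerkin system is
\begin{equation}
\label{eq:galerkin}
dU^N_t=\left[-\alpha U^N_t+\Pi_NKF(U^N_t)\right]dt+\epsilon\,\Pi_N\,dW_t,\qquad U^N_t\in H_N .
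\end{equation}
Its Markov semigroup is denoted by $P^N_t$. The case $N=\infty$ is the field \eqref{eq:intro}, and then we drop the index.

We recall Zimmer's result \cite[Prop.~1, Thm.~1, Cor.~1--2]{Zimmer}. It concerns equations with drift $-u+b(u)$ and additive trace-class noise, where $b$ is Lipschitz and is a strict contraction at large distances. Suppose that the noise is non-degenerate on the span of finitely many eigenvectors of its covariance, and that the complementary component of $b$ has Lipschitz constant less than one. Then there is a unique invariant probability measure, and Lipschitz constants of observables decay exponentially under the semigroup. After a change of time this applies to \eqref{eq:galerkin}, because $f$ is bounded and Lipschitz and $\kappa_j\to0$. We call the invariant measure $\mu_N$. By uniqueness it is invariant under rotations of $\T$.

Unless an initial condition is specified, $(U^N_t)_{t\in\R}$ is a stationary solution. It is adapted to a filtration $(\cF_t)_{t\in\R}$ with respect to which the $\beta^j$ are two-sided Brownian motions. The variation of constants formula gives
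\begin{equation}
\label{eq:split}
U^N_t=\Pi_NO_t+KV^N_t,\qquad
O_t=\epsilon\int_{-\infty}^t\e^{-\alpha(t-s)}dW_s,\qquad
V^N_t=\int_{-\infty}^t\e^{-\alpha(t-s)}\Pi_NF(U^N_s)\,ds .
\end{equation}
Since $\sum_j\lambda_j\e^{r|j|}<\infty$, the Ornstein--Uhlenbeck process $O$ has continuous paths in $\cA$. Using also $0<f<1$, we get
\begin{equation}
\label{eq:apriori}
\|V^N_t\|\le\frac1\alpha,\qquad \|U^N_t-\Pi_NO_t\|_\cA\le C,\qquad \E\|U^N_t-U^N_s\|_\cA^2\le C|t-s| .
\end{equation}

\begin{example}
\label{ex:gauss}
Let the spatial correlation of the noise be proportional to the periodization of $\exp(-\pi x^2/4\xi^2)$. This is the periodic version of the noise in \cite[Sec.~2]{KR}. Let the kernel be proportional to the periodization of $\exp(-\pi x^2/4\xi_w^2)$. Then
\[
\lambda_j=\lambda_0\,\e^{-\xi^2j^2/2\pi},\qquad \kappa_j=\kappa_0\,\e^{-\xi_w^2j^2/\pi}.
\]
Hypothesis (H2) always holds. If $\xi>\sqrt2\,\xi_w$, then (H3) holds. Otherwise $|\kappa_j|/\lambda_j$ is bounded.
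\end{example}

\begin{example}
\label{ex:bistable}
The hypotheses allow the classical bistable situation. Suppose that $\kappa_0>4\alpha>\sup_{j\ne0}|\kappa_j|$ and $h=\kappa_0/2\alpha$. A stationary state of the deterministic equation satisfies $\alpha u=KF(u)$. Differentiating gives $\alpha\|u'\|\le\frac14\sup_{j\ne0}|\kappa_j|\,\|u'\|$, so $u$ is constant. The equation $\alpha u=\kappa_0f(u)$ has exactly three solutions. The outer two are linearly stable, and $u=h$ is a hyperbolic saddle with one unstable direction.
\end{example}

\section{Spectral Gaps and Kramers' Law}
\label{sec:gap}

Let $L^2_0(\mu_N)$ be the space of complex square-integrable functions with mean zero. On it $P^N_t$ is a strongly continuous contraction semigroup, whose generator we call $\cL_N$. Put
\[
\rho_N(t):=\|P^N_t\|_{L^2_0(\mu_N)\to L^2_0(\mu_N)},\qquad \trel(N):=\inf\{t>0:\rho_N(t)\le1/\e\}.
\]
The number $\rho_N(t)$ is the maximal correlation between $U^N_0$ and $U^N_t$. It is non-increasing and submultiplicative in $t$. We say that there is a \emph{spectral gap} if it decays exponentially.

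For a finite-dimensional gradient system with a generic double-well potential, the gap is asymptotic to the reciprocal of the mean transition time from the shallow to the deep well \cite{BGK}. It therefore has the form $C\e^{-Z/\epsilon^2}(1+o(1))$ with explicit constants. This is the version of Kramers' law that is extended to infinite dimensions in \cite{BDG}.

The relevant quantity for the Amari model turns out to be
\[
M_N:=\sup_{|j|\le N}\frac{|\kappa_j|}{\lambda_j}.
\]

\begin{theorem}
\label{thm:upper}
Assume (H1) and (H2). There are $C,c>0$ such that, for all $N\in\N\cup\{\infty\}$ with $M_N<\infty$,
\[
\rho_N(t)\le C\,M_N^{1/4}\,\e^{-ct}\qquad\text{for all }t\ge0 .
\]
In particular, the spectrum of $\cL_N$ lies in $\{\re z\le-c\}$ for every finite $N$.
\end{theorem}

The proof is in the appendix. The next theorem shows that this uniform spectral bound need not survive the limit $N\to\infty$. It is proved in Section~\ref{sec:memory}.

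\begin{theorem}
\label{thm:nogap}
Assume (H1)--(H3). Then the field \eqref{eq:intro} has the following properties.
\begin{itemize}
\item[(i)] The spectrum of $\cL$ contains $i\R$, and $\rho(t)=1$ for all $t\ge0$.
\item[(ii)] The stationary solution is not strongly mixing. The half-spaces $S_k=\{u:\re\hat u(k)>0\}$ satisfy $\mu(S_k)\to\frac12$ and $\P(U_0\in S_k,\,U_t\notin S_k)\to0$ as $k\to\infty$, for every $t>0$.
\item[(iii)] For every positive sequence $\psi_n\to0$ there is a bounded continuous $G:H\to\R$ with
\[
\limsup_{n\to\infty}\ \psi_n^{-1}\,\bigl|\operatorname{Cov}(G(U_0),G(U_n))\bigr|=\infty .
\]
\item[(iv)] The measure $\mu$ is singular with respect to the law of $O_0$. For every $t>0$ the laws of $(U_0,U_t)$ and $(U_t,U_0)$ are mutually singular.
\end{itemize}
\end{theorem}

Part (iii) should be compared with the exponential decay for Lipschitz observables recalled above. Part (iv) shows that no invertible measurable change of variables turns the field into a reversible system. Such a transformation was sought in \cite[Sec.~6]{KR}.

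\begin{corollary}
\label{cor:threshold}
Assume (H1) and (H2), and let $Q=|K|^\nu$ with $\nu>0$. Then the field has a spectral gap if and only if $\nu\le2$. In Example~\ref{ex:gauss} it has a spectral gap if and only if $\xi\le\sqrt2\,\xi_w$.
\end{corollary}

\begin{proof}
We have $\lambda_j=|\kappa_j|^{\nu/2}$. If $\nu\le2$, then $M_\infty<\infty$. If $\nu>2$, then (H3) holds with $\gamma=2/\nu$. The same alternative was noted in Example~\ref{ex:gauss}.
\end{proof}

The phenomenon is nonlinear. For a linear gain function with a stable equilibrium, the modes are independent Ornstein--Uhlenbeck processes and there is a gap for every choice of the $\lambda_j$.

\section{Poles of the Gain Function}
\label{sec:poles}

The function $f$ is meromorphic, with simple poles of residue one at $h+i\pi(2m+1)$, $m\in\Z$. It is bounded, together with each derivative, on every set at positive distance from the poles.

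Let $u\in\cA$, $\eta\in(0,1)$ and $0\le\delta\le r/2$. Suppose that $|\im u(z)|\le(1-\eta/2)\pi$ for $|\im z|\le\delta$. Shifting the contour gives, for $k\in\N$,
\begin{equation}
\label{eq:shift}
\widehat{f(u)}(k)=\e^{-k\delta}\int_\T f(u(x+i\delta))\,\e^{ikx}\,dx,\qquad \bigl|\widehat{f(u)}(k)\bigr|\le C_\eta\,\e^{-k\delta},
\end{equation}
and the same holds with $f'$ in place of $f$. We shall verify the condition on $\im u$ by Taylor's formula
\begin{equation}
\label{eq:taylor}
|u(x+iy)-u(x)-iyu'(x)|\le Cy^2\|u\|_\cA,\qquad |y|\le r/2 .
\end{equation}

We also need a lower bound for large multiples of the profile
\begin{equation}
\label{eq:profile}
g(x):=\frac{\sum_{j\in\Z}j\lambda_j^2\sin jx}{\sum_{j\in\Z}j^2\lambda_j^2}.
\end{equation}
Note that $g\in\cA$, $g(0)=0$ and $g'(0)=1$. Moreover $|g'(x)|<1$ for all other $x\in\T$, because $\lambda_1,\lambda_2>0$.

\begin{lemma}
\label{lem:pole}
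Let $A_n\to\infty$, let $k_n\ge A_n^2$ be integers, and let $\|u_n/A_n-g\|_\cA\to0$. Then
\[
\ln\bigl|\widehat{f'(u_n)}(k_n)\bigr|=-(1+o(1))\,\frac{\pi k_n}{A_n}.
\]
\end{lemma}

\begin{proof}
The function $g$ has finitely many zeros on $\T$. Choose $\zeta\in(0,1)$ such that $(1+\zeta)|g'(x_0)|<1$ at every zero $x_0\neq0$. Consider the strip $\Sigma_n=\{0\le\im z\le(1+\zeta)\pi/A_n\}$ modulo $2\pi$.

Suppose that, along a subsequence, $z_n=x_n+iy_n\in\Sigma_n$ and the distance from $u_n(z_n)$ to the poles of $f$ tends to zero. By \eqref{eq:taylor},
\[
u_n(z_n)=u_n(x_n)+iA_ny_n\,g'(x_n)+o(1).
\]
The real part is bounded, so $g(x_n)\to0$. Hence every limit point $(x_0,y_0)$ of $(x_n,A_ny_n)$ satisfies $g(x_0)=0$ and $0\le y_0\le(1+\zeta)\pi$, and $y_0g'(x_0)$ is an odd multiple of $\pi$. By the choice of $\zeta$ this forces $x_0=0$ and $y_0=\pi$. We draw two conclusions for large $n$. First, $f'(u_n)$ is uniformly bounded on the upper boundary of $\Sigma_n$. Second, every pole of $f'(u_n)$ in $\Sigma_n$ is close to $0$ and solves $u_n(z)=h+i\pi$.

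Since $g$ has a simple zero at $0$, Hurwitz's theorem shows that this equation has exactly one solution $z_n^*$ in a small fixed disc around $0$, and $z_n^*\to0$. As $u_n$ is real on the real axis and $u_n'=A_n(1+o(1))$ on the vertical segment from $\re z_n^*$ to $z_n^*$, we have $\im z_n^*=(1+o(1))\pi/A_n$. Thus $\Sigma_n$ contains exactly one pole. Writing $f'(u_n)=(f\circ u_n)'/u_n'$, we find that the residue of $f'(u_n(z))\e^{ik_nz}$ at this pole is
\[
-\frac{\e^{ik_nz_n^*}}{u_n'(z_n^*)^2}\left(ik_n-\frac{u_n''(z_n^*)}{u_n'(z_n^*)}\right).
\]
Its modulus is $(1+o(1))k_nA_n^{-2}\e^{-k_n\im z_n^*}$. The integral over the upper boundary is $O(\e^{-(1+\zeta)\pi k_n/A_n})$. Since $1\le k_n/A_n^2\le k_n/A_n\to\infty$, the residue theorem gives the claim.
\end{proof}

\section{Excursions of the Noise}
\label{sec:excursions}

An event is said to hold \emph{with high probability} if its probability tends to one. Define
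\begin{equation}
\label{eq:sigma}
\sigma^2:=\E\,|\partial_xO_t(x)|^2=\frac{\epsilon^2}{2\alpha}\sum_{j\in\Z}j^2\lambda_j^2,\qquad A_L:=\sigma\sqrt{2\ln L}.
\end{equation}
The profile \eqref{eq:profile} equals $g(x)=\sigma^{-2}\,\E[O_0(x)\,\partial_xO_0(0)]$. Therefore $O_0-\partial_xO_0(0)\,g$ is independent of $\partial_xO_0(0)$. Requiring that $\partial_xO_0(0)\in[A,A+1]$, we obtain
\begin{equation}
\label{eq:ball}
\P\bigl(\|O_0-Ag\|_\cA\le C\bigr)\ge c\,\e^{-(A+1)^2/2\sigma^2}\qquad\text{for all }A\ge0 .
\end{equation}

\begin{lemma}
\label{lem:excursion}
Let $\eta\in(0,1)$. Each of the following holds with high probability as the integer $L$ tends to infinity.
\begin{itemize}
\item[(a)] $\sup_{0\le t\le L}\|O_t\|_\cA\le C\sqrt{\ln L}$.
\item[(b)] $|\im U_t(z)|\le(1-\eta/2)\pi$ for all $t\in[0,L]$ and $|\im z|\le(1-\eta)\pi/A_L$.
\item[(c)] $\|U_s/A_L-g\|_\cA\le\eta$ for some $s\in\{0,\dots,L-1\}$.
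\end{itemize}
\end{lemma}

\begin{proof}
We use the Borell--TIS inequality \cite[Thm.~2.1.1]{AT}. It says that the supremum of a bounded centred Gaussian process with variances at most $s^2$ has finite mean, and exceeds this mean by $y$ with probability at most $\e^{-y^2/2s^2}$. We apply it on each unit time interval and take a union bound. For the norm in $\cA$ this gives (a). For the process $\pm\partial_xO_t(x)$ it gives, together with \eqref{eq:apriori}, that with high probability
\[
\sup_{0\le t\le L}\ \sup_{x\in\T}|\partial_xU_t(x)|\le(1+\eta/2)A_L .
\]
By (a), \eqref{eq:apriori} and \eqref{eq:taylor}, we then have $|\im U_t(z)|\le(1-\eta)(1+\eta/2)\pi+o(1)$ on the strip in (b). This proves (b).

For (c), let $D=\lceil\ln L\rceil$ and $\eta'\in(0,1)$. The variables $O_{nD}-\e^{-\alpha D}O_{(n-1)D}$, $1\le n\le(L-1)/D$, are independent copies of $(1-\e^{-2\alpha D})^{1/2}O_0$. By \eqref{eq:ball}, each of them lies within distance $C$ of $(1-\e^{-2\alpha D})^{1/2}(1-\eta')A_Lg$ with probability at least $L^{-(1-\eta')}$, if $L$ is large. So with high probability this happens for some $n$. For this $n$, (a) and \eqref{eq:apriori} give $\|U_{nD}/A_L-g\|_\cA\le\eta'\|g\|_\cA+o(1)$. It remains to take $\eta'$ small.
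\end{proof}

Under (H3) the direct effect of the noise on a high mode is very small. Indeed, we have $\E\sup_{0\le t\le k}|\hat O_t(k)|\le Ck\lambda_k$, so Markov's inequality yields
\begin{equation}
\label{eq:noise}
\P\Bigl(\sup_{0\le t\le k}|\hat O_t(k)|>|\kappa_k|\,\e^{-ck}\Bigr)\le C\e^{-ck}.
\end{equation}

\section{Absence of Cancellation}
\label{sec:cancel}

By \eqref{eq:split}, $\hat V_t(k)$ is a time integral of the rapidly oscillating quantity $\widehat{f(U_s)}(k)$. The next lemma shows that such an integral is rarely small if, at one time, the integrand is sensitive to adding a constant to the field.

\begin{lemma}
\label{lem:cancel}
Assume (H1)--(H3) and put $q=18/\gamma$. Let $\Psi:\cA\to\C$ be twice continuously differentiable with $\|D\Psi\|,\|D^2\Psi\|\le B_0$. Let $N\le\infty$ and $L\in\N$, let $Y_0$ be a complex $\cF_0$-measurable random variable, and set
\[
Y=Y_0+\int_0^L\e^{-\alpha(L-t)}\Psi(U^N_t)\,dt .
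\]
Then for all $b\in(0,1)$,
\[
\P\Bigl(|Y|\le b^q,\ \max_{s=0,\dots,L-1}|D\Psi(U^N_s)v_0|\ge b\Bigr)\le C\e^{CL}\,b^2 ,
\]
where $C$ depends on $\Psi$ only through $B_0$.
\end{lemma}

\begin{proof}
We write $U$ for $U^N$. The letter $B$ denotes varying bounds of the form $C\e^{CL}$. Put $a=b^q$, and for a random variable $Z$ let
\[
\|Z\|_*:=\bigl(\E[\mathbf 1_{\{|Y|\le a\}}|Z|^2]\bigr)^{1/2}.
\]

\emph{Step 1: The adjoint equation.} The map $\Pi_NKF:\cA\to\cA$ is smooth, and its first two derivatives are bounded uniformly in $N$. For each path of $U$, define bounded real-linear functionals $p_t:\cA\to\C$ by $p_L=0$ and
\begin{equation}
\label{eq:adjoint}
-\frac{d}{dt}p_t(v)=-\alpha p_t(v)+p_t\bigl(\Pi_NK[f'(U_t)v]\bigr)+\e^{-\alpha(L-t)}D\Psi(U_t)v .
\end{equation}
By Gronwall's inequality, the norms of $p_t$ and $\frac d{dt}p_t$ are at most $B$ on $[0,L]$.

Fix $|j|\le N$, $\tau\in(0,1)$ and $s\in[0,L-\tau]$, and put $\phi=\tau^{-1/2}\mathbf 1_{[s,s+\tau]}$. The variable $X=\int\phi\,d\beta^j$ is standard normal. It is independent of the collection formed by $\cF_0$, the other Brownian motions and the process $\beta^j_t-\beta^j_0-X\int_0^t\phi$, $t\ge0$. We freeze this collection and regard $U$ and $Y$ as functions of $X$. The derivative $J_t=\partial_XU_t$ solves
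\[
\dot J_t=-\alpha J_t+\Pi_NK[f'(U_t)J_t]+\epsilon\lambda_j\phi(t)v_j,\qquad J_0=0 .
\]
We have $\lambda_j\|v_j\|_\cA\le C$ and $\int\phi\le1$. Gronwall's inequality for this equation and for its derivative in $X$ therefore gives $|\partial_XY|+|\partial_X^2Y|\le B$. Integrating $\frac d{dt}[p_t(J_t)]$ over $[0,L]$ gives
\begin{equation}
\label{eq:duality}
\partial_XY=\epsilon\lambda_j\,\tau^{-1/2}\int_s^{s+\tau}p_t(v_j)\,dt .
\end{equation}

\emph{Step 2: Integration by parts.} Choose a smooth non-decreasing $\chi:\R\to[-2a,2a]$ with bounded derivative and $\chi'=1$ on $[-a,a]$. Let $R$ be the real or the imaginary part of $Y$. Gaussian integration by parts in $X$ gives
\[
\E\bigl[\chi'(R)(\partial_XR)^2\bigr]=\E\bigl[\chi(R)\,(X\partial_XR-\partial_X^2R)\bigr]\le Ba .
\]
Hence $\|\partial_XY\|_*\le Ba^{1/2}$. By \eqref{eq:duality} and the bound on $\frac d{dt}p_t$,
\[
\|p_s(v_j)\|_*\le B\lambda_j^{-1}\bigl(a^{1/2}\tau^{-1/2}+\tau\bigr).
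\]
We take $\tau=a^{1/3}$ and obtain
\begin{equation}
\label{eq:psmall}
\|p_s(v_j)\|_*\le B\,a^{1/3}\lambda_j^{-1},\qquad |j|\le N,\quad s\in[0,L].
\end{equation}
For $s>L-\tau$ this follows directly from $p_L=0$.

\emph{Step 3: The interaction term.} We also have $\|p_s(v_j)\|_*\le B\e^{r|j|}$. A weighted geometric mean of the two bounds gives $\|p_s(v_j)\|_*\le Ba^{\gamma/6}\lambda_j^{-\gamma/2}\e^{r|j|}$. By (H3) and (H2),
\[
|\kappa_j|\lambda_j^{-\gamma/2}\le C|\kappa_j|^{1/2}\le C\e^{-2r|j|}.
\]
The coefficients of $f'(U_s)$ in the basis $(v_j)$ are bounded by one. Therefore
\begin{equation}
\label{eq:Ksmall}
\bigl\|p_s(\Pi_NKf'(U_s))\bigr\|_*\le\sum_{|j|\le N}|\kappa_j|\,\|p_s(v_j)\|_*\le B\,a^{\gamma/6}.
\end{equation}

\emph{Step 4: The source term.} Let $s\le L-1$ and $\tau'=a^{2/9}$. Average \eqref{eq:adjoint}, with $v=v_0=1$, over $t\in[s,s+\tau']$. By \eqref{eq:apriori}, replacing $t$ by $s$ in the source term causes an error of at most $C\sqrt{\tau'}$ in $L^2(\P)$. With \eqref{eq:psmall} and \eqref{eq:Ksmall} we get
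\[
\|D\Psi(U_s)v_0\|_*\le B\bigl(a^{1/3}/\tau'+a^{\gamma/6}+\sqrt{\tau'}\bigr)\le B\,a^{\gamma/9}=B\,b^2 .
\]
Chebyshev's inequality and a sum over $s=0,\dots,L-1$ finish the proof.
\end{proof}

\section{Memory of the High Modes}
\label{sec:memory}

We can now describe the high modes of the stationary field. With $\sigma$ from \eqref{eq:sigma}, put
\[
\ell_k:=\frac{\pi k}{A_k}=\frac{\pi k}{\sigma\sqrt{2\ln k}} .
\]

\begin{theorem}
\label{thm:memory}
Assume (H1)--(H3) and let $\theta\in(0,1)$. As $k\to\infty$, the stationary solution of \eqref{eq:intro} satisfies, in probability,
\begin{gather}
\frac1{\ell_k}\ln\left|\frac{\hat U_0(k)}{\kappa_k}\right|\longrightarrow-1,\label{eq:amplitude}\\
\sup_{0\le t\le k^\theta}\left|\frac{\e^{\alpha t}\,\hat U_t(k)}{\hat U_0(k)}-1\right|\longrightarrow0 .\label{eq:freeze}
\end{gather}
The limit \eqref{eq:freeze} fails for $\theta=1$.
\end{theorem}

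\begin{proof}
Let $\theta\in(0,1]$ and $\eta\in(0,1)$, and set $L=\lceil k^\theta\rceil$ and $\delta=(1-\eta)\pi/A_L$. Note that
\[
\pi k/A_L=(\theta^{-1/2}+o(1))\,\ell_k .
\]
Let $\Omega_k$ be the event in Lemma~\ref{lem:excursion}(b). By \eqref{eq:shift},
\begin{equation}
\label{eq:input}
\sup_{0\le t\le L}\bigl|\widehat{f(U_t)}(k)\bigr|\le C_\eta\,\e^{-k\delta}\qquad\text{on }\Omega_k .
\end{equation}

\emph{Upper bound.} Take $\theta=1$. By \eqref{eq:split} and \eqref{eq:input}, with high probability
\[
|\hat V_L(k)|\le C\e^{-\alpha k}+C_\eta\e^{-(1-\eta)\ell_k}.
\]

\emph{Lower bound.} Take $\theta<1$. Choose $\chi\in C_c^\infty(-\pi,\pi)$ with $\chi(y)=1$ for $|y|\le(1-\eta/2)\pi$. The function $\tilde f(z)=f(z)\chi(\im z)$ is smooth on $\C\cong\R^2$, and each of its derivatives is bounded. Hence
\[
\Psi(u):=\int_\T\tilde f(u(x+i\delta))\,\e^{ikx}\,dx
\]
satisfies the assumptions of Lemma~\ref{lem:cancel} for large $k$, with $B_0$ depending on $\eta$ but not on $k$. We take $Y_0=\e^{k\delta-\alpha L}\hat V_0(k)$. On $\Omega_k$, formula \eqref{eq:shift} gives
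\[
Y=\e^{k\delta}\,\hat V_L(k),\qquad D\Psi(U_s)v_0=\e^{k\delta}\,\widehat{f'(U_s)}(k)\quad\text{for }0\le s\le L .
\]
By Lemma~\ref{lem:excursion}(c), the minimum of $\|U_s/A_L-g\|_\cA$ over $s\in\{0,\dots,L-1\}$ tends to zero in probability. By Lemma~\ref{lem:pole}, with high probability a minimizing $s$ satisfies $|\widehat{f'(U_s)}(k)|\ge\e^{-(1+\eta)\pi k/A_L}$. Thus with high probability
\[
\max_{s=0,\dots,L-1}|D\Psi(U_s)v_0|\ge b:=\e^{-2\eta\pi k/A_L}.
\]
Since $\theta<1$, we have $L=o(k/A_L)$, and so $\e^{CL}b^2\to0$. Lemma~\ref{lem:cancel} now shows that with high probability
\[
|\hat V_L(k)|\ge\e^{-k\delta}b^q\ge\e^{-(1+2q\eta)\pi k/A_L}.
\]

The variables $\hat V_L(k)$ and $\hat V_0(k)$ have the same law. Since $\eta$ can be taken close to $0$ and $\theta$ close to $1$, the two bounds give $\ell_k^{-1}\ln|\hat V_0(k)|\to-1$ in probability. We have $\hat U_0(k)=\hat O_0(k)+\kappa_k\hat V_0(k)$ and $\ell_k=o(k)$, so \eqref{eq:noise} yields \eqref{eq:amplitude}.

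\emph{Memory.} Given $\theta<1$, choose $\eta$ with $(1-\eta)\theta^{-1/2}>1$. By \eqref{eq:split},
\begin{equation}
\label{eq:increment}
\e^{\alpha t}\hat U_t(k)-\hat U_0(k)=\kappa_k\int_0^t\e^{\alpha s}\,\widehat{f(U_s)}(k)\,ds+\e^{\alpha t}\hat O_t(k)-\hat O_0(k).
\end{equation}
By \eqref{eq:input} and \eqref{eq:noise}, with high probability the right-hand side is bounded on $[0,L]$ by
\[
C_\eta|\kappa_k|\,\e^{\alpha L-k\delta}=|\kappa_k|\exp\bigl(-((1-\eta)\theta^{-1/2}+o(1))\ell_k\bigr).
\]
Together with \eqref{eq:amplitude} this proves \eqref{eq:freeze}. Finally, \eqref{eq:amplitude} and stationarity show that at $t=k$ the quotient in \eqref{eq:freeze} has modulus $\e^{(\alpha+o(1))k}$, with $o(1)$ tending to zero in probability.
\end{proof}

\begin{remark}
In \cite[Sec.~9]{KR} it is argued formally, for $Q=K^2$, that the high modes obey $du=-\alpha u\,dt$. Formula \eqref{eq:freeze} is a rigorous statement of this kind, with an error that is small relative to the size of the mode. It does not hold for $Q=K^2$. In that case $\hat O_t(k)/\kappa_k$ is an Ornstein--Uhlenbeck process whose law does not depend on $k\ge1$, while $\hat V_t(k)\to0$.
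\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
(i) Fix $\omega\in\R\setminus\{0\}$. Let $G_k(u)=|\hat u(k)|^{-i\omega/\alpha}$, with $G_k(u)=1$ if $\hat u(k)=0$. Then $|G_k|=1$, and \eqref{eq:freeze} gives $G_k(U_t)-\e^{i\omega t}G_k(U_0)\to0$ in probability for each $t\geq 0$. Taking conditional expectations shows that $P_tG_k-\e^{i\omega t}G_k\to0$ in $L^2(\mu)$. Extend $\cL$ by zero to the constants. The functions
\[
\tilde G_k=\int_0^1\e^{-i\omega t}P_tG_k\,dt
\]
lie in its domain, their norms tend to one, and $(\cL-i\omega)\tilde G_k=\e^{-i\omega}P_1G_k-G_k\to0$. So $i\omega$ belongs to the spectrum on $L^2(\mu)$, and therefore to the spectrum on $L^2_0(\mu)$. Being closed, the latter contains $i\R$. If $\rho(t)<1$ for some $t$, then $\rho$ would decay exponentially and the spectrum would lie in the open left half-plane. Hence $\rho\equiv1$.

(ii) By \eqref{eq:amplitude}, $\hat U_0(k)\ne0$ with high probability. Conditionally on this event its argument is uniformly distributed, by rotation invariance. By \eqref{eq:freeze}, the change of the argument between times $0$ and $t$ tends to zero in probability.

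(iii) Suppose that the claim fails. Then the quadratic forms $\psi_n^{-1}\operatorname{Cov}(G(U_0),G(U_n))$ are pointwise bounded on the Banach space $C_b(H)$. By polarization and the uniform boundedness principle they are uniformly bounded on its unit ball. On the other hand, the covariance for $G=\mathbf 1_{S_k}$ tends to $\frac14$ as $k\to\infty$ by (ii), and $\mathbf 1_{S_k}$ is a pointwise limit of continuous functions with values in $[0,1]$. So the $n$-th form has supremum at least $1/(4\psi_n)$ on the unit ball, a contradiction.

(iv) Take $c$ from \eqref{eq:noise}. The probability of $\{u:|\hat u(k)|>|\kappa_k|\e^{-ck}\}$ tends to one under $\mu$ and to zero under the law of $O_0$. By \eqref{eq:freeze}, the probability of $\{(u,u'):|\hat u'(k)|<|\hat u(k)|\}$ tends to one under the law of $(U_0,U_t)$ and to zero under the law of $(U_t,U_0)$. In both cases the total variation distance equals one.
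\end{proof}

\section{Galerkin Approximation}
\label{sec:galerkin}

Theorem~\ref{thm:upper} shows that the spectra of the Galerkin systems stay away from the imaginary axis. Their relaxation times nevertheless diverge.

\begin{theorem}
\label{thm:galerkin}
Assume (H1)--(H3). For all sufficiently large $N\in\N$,
\[
c\,\frac{N}{(\ln N)^{3/2}}\ \le\ \trel(N)\ \le\ C\ln M_N .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $M_N\to\infty$. For the lower bound we construct a set of polynomially small measure from which the last mode keeps its phase for a long time. Put $R=\sqrt{\ln N}$.

\emph{Step 1: Persistence of the phase.} Start \eqref{eq:galerkin} at $u\in H_N$ with $\|u\|_\cA\le R$. The solution differs from $\e^{-\alpha t}u+\Pi_N(O_t-\e^{-\alpha t}O_0)$ by at most $C$ in $\cA$. By Lemma~\ref{lem:excursion}(a), $\sup_{t\le N}\|U^N_t\|_\cA\le CR$ with high probability, uniformly in $u$. On this event $|\im U_t^N(z)|\le\pi/2$ for $|\im z|\le c_1/R$, where $c_1>0$ is a constant. Set
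\[
\ell=\frac{c_1N}{R},\qquad T=\frac{\ell}{4\alpha}.
\]
Then $T\le N$ for large $N$. The identity \eqref{eq:increment} holds for this solution and $k=N$. With \eqref{eq:shift} and \eqref{eq:noise} it gives
\[
\bigl|\e^{\alpha T}\hat U^N_T(N)-\hat u(N)\bigr|\le C|\kappa_N|\,\e^{-3\ell/4}
\]
with high probability, uniformly in $u$. Define
\[
S=\Bigl\{u\in H_N:\ \|u\|_\cA\le R,\ |\hat u(N)|\ge\tfrac12|\kappa_N|\e^{-\ell/2}\Bigr\},\qquad G(u)=\frac{\hat u(N)}{|\hat u(N)|},
\]
with $G(u)=0$ if $\hat u(N)=0$. We have shown that $|P^N_TG|\ge\frac12$ on $S$ for large $N$. By rotation invariance $G$ has mean zero. Hence
\begin{equation}
\label{eq:rhoT}
\rho_N(T)\ge\tfrac12\,\mu_N(S)^{1/2}.
\end{equation}

\emph{Step 2: The measure of $S$.} We return to the stationary solution. With $q$ from Lemma~\ref{lem:cancel}, let
\[
A=\frac{4\pi q}{c_1}R,\qquad b=\e^{-2\pi N/A},\qquad\text{so that } b^q=\e^{-\ell/2}.
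\]
Fix $L\in\N$, independent of $N$, with $\e^{-\alpha L}A\|g\|_\cA\le R/2$. Consider the event
\[
E=\bigl\{\|O_0-Ag\|_\cA\le C,\ \|O_L-\e^{-\alpha L}O_0\|_\cA\le C\bigr\}.
\]
For a suitable $C$, independence and \eqref{eq:ball} give $\P(E)\ge N^{-C'}$ with some constant $C'$. On $E$, by \eqref{eq:apriori}, we have $\|U^N_L\|_\cA\le R$ for large $N$, and $\|U^N_0/A-g\|_\cA$ tends to zero uniformly. So Lemma~\ref{lem:pole} gives $|\widehat{f'(U^N_0)}(N)|\ge b$ on $E$.

We apply Lemma~\ref{lem:cancel} with $\Psi(u)=\widehat{f(u)}(N)$ and $Y=\hat V^N_L(N)$. It yields
\[
\P\bigl(E\cap\{|\hat V^N_L(N)|\le\e^{-\ell/2}\}\bigr)\le Cb^2 .
\]
Using \eqref{eq:split} and \eqref{eq:noise} once more, we obtain for large $N$
\[
\mu_N(S)=\P(U^N_L\in S)\ge N^{-C'}-Cb^2-C\e^{-cN}\ge\tfrac12N^{-C'} .
\]

\emph{Step 3: Conclusion.} By \eqref{eq:rhoT} and Step 2, $\rho_N(T)\ge N^{-C}$. For every $t>\trel(N)$, submultiplicativity gives $\rho_N(T)\le\e^{1-T/t}$. Therefore $t\ge T/(1+C\ln N)$, which is the claim.
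\end{proof}

\begin{example}
For the Poisson kernel, $\kappa_j=\kappa_0\e^{-a|j|}$ with $a>0$, and $Q=|K|^\nu$ with $\nu>2$, Theorem~\ref{thm:galerkin} reads
\[
c\,\frac N{(\ln N)^{3/2}}\le\trel(N)\le CN .
\]
Thus the power of $N$ in the lower bound cannot be increased under (H1)--(H3). For $\nu\le2$ the relaxation times are bounded, by Theorem~\ref{thm:upper}.
\end{example}

\section{Outlook}
\label{sec:outlook}

We have found a limit to what the Galerkin systems can tell about the long-time behaviour of a neural field. Under (H1)--(H3) there is no estimate $\rho_N(t)\le C\e^{-ct}$ with constants independent of $N$. In this regime a proof of Kramers' law for transition times can therefore use neither a functional inequality that would imply such an estimate, nor a density of $\mu$ with respect to the Gaussian law of $O_0$.

Three questions remain open. For Gaussian kernels, Theorem~\ref{thm:galerkin} leaves a gap between $N/(\ln N)^{3/2}$ and $N^2$. We expect the lower bound to be the true order. Heuristically, an excursion of age $s$ contributes $\exp(-\alpha s-\pi N/A_s)$ to $\hat V(N)$, and this is largest for $s$ of order $N/(\ln N)^{3/2}$.

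Next, the threshold is sharp within the family $Q=|K|^\nu$, but we have not treated ratios $|\kappa_j|/\lambda_j$ that grow subexponentially.

Finally, analyticity of the kernel is used throughout Sections~\ref{sec:poles}--\ref{sec:galerkin}. It would be interesting to treat the kernel $\e^{-|x|}$, other sigmoids and higher-dimensional domains.

\appendix
\section{Proof of the Upper Bound}

The first lemma is a contraction estimate in a distance adapted to $K$. Its proof combines the asymptotic coupling method \cite{HMS} with a concave distance function, as in \cite{Eberle,Zimmer}. For $u,u'\in H_N$ let
\[
\Delta(u,u')=\|K^{-1}(u-u')\|\in[0,\infty].
\]

We use a standard consequence of Girsanov's theorem. Suppose that independent Brownian motions are shifted by an adapted drift $\phi$ with $\int|\phi|^2dt\le e_0$ almost surely. Then the law of the shifted process has relative entropy at most $e_0/2$ with respect to Wiener measure. By the inequalities of Pinsker and Bretagnolle--Huber \cite[Lemmas 2.5 and 2.6]{Tsybakov}, the total variation distance between the two laws is at most
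\begin{equation}
\label{eq:TV}
\min\bigl\{\tfrac12\sqrt{e_0},\ 1-\tfrac12\e^{-e_0/2}\bigr\}.
\end{equation}

\begin{lemma}
\label{lem:contract}
Assume (H1) and (H2). There are $T,C,c>0$, independent of $N\le\infty$, with the following property. If $G$ is bounded and measurable and $|G(u)-G(u')|\le\Delta(u,u')^{1/2}$ for all $u,u'\in H_N$, then
\[
|P^N_{nT}G(u)-P^N_{nT}G(u')|\le C\e^{-cn}\Delta(u,u')^{1/2}\qquad\text{for all }n\in\N .
\]
\end{lemma}

\begin{proof}
Let $s=\Delta(u,u')^{1/2}<\infty$ and $T>0$. The constants in the construction of the coupling do not depend on $T$. Fix $m$ with $|\kappa_j|\le2\alpha$ for $|j|>m$. Let $U$ solve \eqref{eq:galerkin} from $u$. Let $\tilde U$ start from $u'$ and solve \eqref{eq:galerkin} with the same noise and the additional drift $\Pi_m\Pi_NK(F(U)-F(\tilde U))$. The difference $D=U-\tilde U$ satisfies
\[
\dot D=-\alpha D+K(1-\Pi_m)\Pi_N\bigl(F(U)-F(\tilde U)\bigr).
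\]
Since $f$ has Lipschitz constant $\frac14$, we get $\|D_t\|\le\e^{-\alpha t/2}\|u-u'\|\le C\e^{-\alpha t/2}s^2$. Variation of constants then gives $\Delta(U_t,\tilde U_t)\le C\e^{-\alpha t/2}s^2$.

The additional drift is a shift of the $\beta^j$ with $|j|\le m$, and $e_0\le C_1s^4$. Conditionally on the remaining Brownian motions, couple the shifted ones maximally with true Brownian motions on $[0,T]$. Let $U'$ be the solution from $u'$ driven by these and by the unchanged $\beta^j$, $|j|>m$. On the event $E$ that the coupling succeeds we have $U'=\tilde U$. By \eqref{eq:TV},
\[
\P(E^c)\le Cs^2,\qquad \P(E)\ge\tfrac12\e^{-C_1s^4/2}.
\]
The noises of $U$ and $U'$ differ only in the modes $|j|\le m$, and $f$ is bounded. Hence in any case $\Delta(U_T,U_T')\le\e^{-\alpha T}s^2+Z$ with $\E Z^2\le C$. Put $S=\Delta(U_T,U'_T)^{1/2}$. H\"older's inequality gives $\E[Z^{1/2}\mathbf 1_{E^c}]\le C\,\P(E^c)^{3/4}$. With $\theta=C\e^{-\alpha T/4}$ and a constant $C_2\ge1$ we obtain
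\begin{equation}
\label{eq:coupling}
\E S\le\theta s+C_2\min\{1,s^{3/2}\},\qquad \P(S\le\theta s)\ge\tfrac12\e^{-C_1s^4/2}.
\end{equation}

Now set
\[
s_1=4C_2,\qquad s_0=s_1^{-2},\qquad p=\tfrac12\e^{-C_1s_1^4/2},\qquad b=\frac{ps_0}{4C_2},\qquad \varphi(s)=\min\{s,s_0\}+bs,
\]
and fix $T$ so large that $\theta\le s_0/(2s_1)\le\frac14$. We apply \eqref{eq:coupling} in three cases.
\begin{itemize}
\item If $s\le s_0$, then $\E S\le s/2$, and so $\E\varphi(S)\le\varphi(s)/2$.
\item If $s_0<s<s_1$, then $S\le s_0/2$ with probability at least $p$. Hence
\[
\E\varphi(S)\le(1-p/2)s_0+b(s/4+C_2)\le(1-p/4)\varphi(s).
\]
\item If $s\ge s_1$, then $\E S\le s/2$, and so
\[
\E\varphi(S)\le s_0+\frac{bs}2\le\frac{s_0+bs_1/2}{s_0+bs_1}\,\varphi(s).
\]
\end{itemize}
Thus $P^N_T$ contracts the seminorm $\sup|G(u)-G(u')|/\varphi(\Delta(u,u')^{1/2})$ by a fixed factor less than one. Since $bs\le\varphi(s)\le(1+b)s$, the lemma follows by iteration.
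\end{proof}

\begin{lemma}
\label{lem:smooth}
Assume (H1), (H2) and $M_N<\infty$. If $G$ is measurable and $|G|\le1$, then
\[
|P^N_1G(u)-P^N_1G(u')|\le C\bigl(M_N\,\Delta(u,u')\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $U$ start from $u$ and put $\tilde U_t=U_t-(1-t)(u-u')$, so that $\tilde U_0=u'$ and $\tilde U_1=U_1$. The process $\tilde U$ solves \eqref{eq:galerkin} with the additional drift
\[
(1-\alpha(1-t))(u-u')+\Pi_NK\bigl(F(U_t)-F(\tilde U_t)\bigr).
\]
This drift has the form $Kw_t$ with $w_t\in H_N$ and $\|w_t\|\le C\Delta(u,u')$. It is therefore a shift of the Brownian motions with $e_0\le CM_N^2\Delta(u,u')^2$. By \eqref{eq:TV}, the left-hand side in the lemma is at most $\min\{2,CM_N\Delta(u,u')\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d(t)$ be the supremum of $|P^N_tG(u)-P^N_tG(u')|$ over all measurable $G$ with $|G|\le1$ and all pairs with $\Delta(u,u')\le1/\alpha$. It is non-increasing in $t$. The two lemmas, applied at the times $nT+1$, give
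\[
d(t)\le CM_N^{1/2}\e^{-ct}\qquad\text{for }t\ge1 .
\]

Let $U$ be the stationary solution of \eqref{eq:galerkin} and write $O^N=\Pi_NO$. Define two contractions from $L^p(\mu_N)$ to $L^p(\P)$, $1\le p\le\infty$, by
\[
\mathsf AG=\E\bigl[G(U_{2t})\,\big|\,\cF_0\bigr]=P^N_{2t}G(U_0),\qquad
\mathsf BG=\E\Bigl[\E\bigl[G(U_{2t})\,\big|\,O^N_t\bigr]\,\Big|\,\cF_0\Bigr].
\]
By \eqref{eq:split} and \eqref{eq:apriori}, $\Delta(U_t,O^N_t)\le1/\alpha$. So if $|G|\le1$, then $P^N_tG(U_t)$ is within $d(t)$ of $P^N_tG(O^N_t)$. The same then holds for its conditional expectation given $O_t^N$, which equals $\E[G(U_{2t})\,|\,O^N_t]$. Therefore $\mathsf A-\mathsf B$ has norm at most $2d(t)$ on $L^\infty$. Its norm on $L^1$ is at most $2$. By the Riesz--Thorin theorem its norm on $L^2$ is at most $2d(t)^{1/2}$.

The semigroup of $O^N$ multiplies Hermite polynomials of degree $n$ by $\e^{-n\alpha t}$. Hence $\|\mathsf BG\|_{L^2}\le\e^{-\alpha t}\|G\|_{L^2}$ for $G\in L^2_0(\mu_N)$. Altogether,
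\[
\rho_N(2t)\le\e^{-\alpha t}+2d(t)^{1/2}\qquad\text{for }t\ge1 .
\]
Since $\rho_N\le1$ and $M_N\ge|\kappa_0|/\lambda_0$, this gives the stated bound for all $t\ge0$. The statement on the spectrum follows because the Laplace transform of the semigroup converges for $\re z>-c$.
\end{proof}

\end{document}
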